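# The Curse of Horizon in Active Feature Acquisition Performance Evaluation: A Trichotomy and Horizon-free Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

An active feature acquisition (AFA) system decides which measurements to take before making a prediction. Its cost at deployment can be identified from retrospective records under the no direct effect (NDE) and no unobserved confounding (NUC) assumptions. The available estimators, however, can have a variance that is exponential in the horizon $T$. We determine when this curse of horizon is unavoidable, without restricting the distribution of the features.

For finite-state systems we prove a trichotomy. The minimax sample size is either i) independent of $T$; ii) stretched exponential, between $\exp(\tilde\Omega(T^{1/3}))$ and $\exp(\tilde O(T^{1/2}))$; or iii) exponential. A finite algebraic test on the system decides which case holds.

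For systems with arbitrary memory that react to at most $k$ unexpected results, we give an explicit horizon-free estimator. If each requested measurement was recorded with probability at least $p$, it reaches accuracy $\varepsilon$ with $\tilde O_{k,p}(\varepsilon^{-2\max\{1,(1-p)/p\}})$ records. This exponent is optimal. The guarantee holds even where the semiparametric efficiency bound is exponential in $T$.

## 1 Introduction

Patients with chronic conditions are monitored over many visits, and a test is taken at only some of them. Before a new testing protocol is adopted, one would like to estimate its cost from existing records. Von Kleist, Zamanian, Shpitser and Ahmidi [1] call this problem *active feature acquisition performance evaluation* (AFAPE). Their semi-offline reinforcement learning (RL) estimators replay the protocol on each record and correct for the tests that are missing.

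The correction contains one inverse probability per acquisition. For a protocol that tests often, almost no record contains every required result, and the weights grow exponentially. This leaves a basic question open: is the growth a defect of the estimators, or is the information absent from the data?

### 1.1 Monitoring Example

Suppose a test was recorded at each of $T$ steps with a probability between $0.2$ and $0.8$, which may depend on the recorded history. Nothing is assumed about how the patient's state evolves. Our results give the following worst-case sample sizes at a small fixed accuracy.

| | Protocol | Target | Records needed |
|---|---|---|---|
| (a) | Flag after three consecutive abnormal results | Probability of a flag | Independent of $T$ |
| (b) | Results are low, normal or high. Flag after two highs with no low between them | Probability of a flag | Stretched exponential |
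| (c) | Retest after 2 steps if normal, after 1 if abnormal | Probability that a test is due at the end | Independent of $T$ |
| (d) | Retest after 3 steps if normal, after 2 if abnormal | Probability that a test is due at the end | Exponential |

All four protocols can make a number of acquisitions proportional to $T$. That number therefore does not determine the difficulty of evaluation.

### 1.2 Paper Goal

We aim to i) characterize the AFA systems that can be evaluated over long horizons by any method, and ii) construct estimators that do so. We make no Markov, mixing or smoothness assumption on the features.

### 1.3 Paper Outline and Contributions

Section 2 reviews related methods, and Section 3 defines the problem. Section 4 views AFAPE as an extrapolation in the probability of observation and derives horizon-free estimators from this view (Theorem 1).

Section 5 contains the main result, the trichotomy for finite-state systems (Theorem 2). It shows that the estimators of Section 4 cover every such system that can be evaluated with polynomially many records.

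Section 6 gives the optimal accuracy exponent for systems of bounded rank (Theorem 3). Section 7 compares it with the semiparametric efficiency bound and treats estimated propensity scores. Sections 8 and 9 discuss limitations and conclude. Longer proofs are in the appendices.

## 2 Background and Related Methods

### 2.1 AFAPE and the Curse of Horizon

The NDE assumption was introduced for testing and treatment regimes by Robins et al. [2]. It has been used to improve inverse probability weighting (IPW) [3] and to construct nearly efficient estimators [4]. Von Kleist et al. [1] derive IPW, direct and doubly robust estimators under a weak positivity assumption. These works treat the horizon as fixed.

In general off-policy evaluation, the curse of horizon is usually removed through Markov structure [5, 6]. Exponential lower bounds are known under partial observation with history-dependent logging [7]. Our positive results rest on the structure of the target system, which the analyst can check.

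### 2.2 Population Recovery

The closest statistical work is on *lossy population recovery* [8–11]. There one estimates the probability of a single binary string from samples whose coordinates are kept independently with probability $p$. Polyanskiy, Suresh and Wu [10] showed that the dimension-free sample complexity is $\varepsilon^{-2\max\{1,(1-p)/p\}}$, up to logarithmic factors. In our terms, this is one system of rank one under a non-adaptive retrospective policy. Theorem 3 obtains their exponent for every system of bounded rank, and its optimality follows from their lower bound.

The use of analytic continuation comes from [9–11]. The last step of our stretched-exponential lower bound adapts the argument for bit-flip noise in [10, 11]. Low-degree approximation and moment matching have also been used to learn halfspaces from erased examples [12].

Adding noise and extrapolating back is the idea of simulation-extrapolation [13]. Sampling with signed weights is familiar from quantum error mitigation [14].

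### 2.3 Algebraic Automata Theory

Aaronson, Grier and Schaeffer [15] proved a trichotomy for the quantum query complexity of regular languages. We use their upper bound and their device of grouping letters into blocks. Our exponential class has the same boundary as their hardest class, but our horizon-free boundary is different: protocols (a) and (b) both lie in their middle class.

The horizon-free boundary is the one that characterizes two-variable logic with successor [16–18]. Our use of first and last occurrences follows [19]. Decision tree rank is due to [20], and a related link between rank and semigroup identities appears in [21].

## 3 AFAPE Problem Definition

### 3.1 Feature Acquisition Process

A patient has feature vectors $U=(U^0,\dots,U^T)$, each in a fixed product of $d$ sets, and a label $Y$. The law $P$ of $(U,Y)$ is unrestricted. The baseline $X^0=U^0$ is observed.

At step $t$, the action $A^t\in\{0,1\}^d$ selects coordinates of $U^t$, whose values form $X^t$. The history is $H^t=(X^0,A^1,X^1,\dots,A^t,X^t)$, and a *record* is $(H^T,Y)$. The actions follow a retrospective policy $\pi_\beta$. For a set of features $a\in\{0,1\}^d$, we write
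$$\pi^t(a)=\pi_\beta^t(A^t\ge a\mid H^{t-1}).$$

### 3.2 AFA Systems

An AFA system is an agent together with a classifier. We describe it through its memory.

- The initial state $Z^0$ may depend on $X^0$ and on an independent random seed.
- At step $t$, a system in state $z$ requests the features $a^t(z)$.
- It then moves to the state $\tau^t(z,U^t)$, which depends on $U^t$ only through the requested features.
- The final cost is $f(Z^T,Y)\in[0,1]$.

Every agent and classifier can be written in this form, since the state may hold the whole history. All maps are assumed measurable. The *panel* $a^*$ is the set of features that the system can ever request.

### 3.3 Problem Definition: Sample Complexity

The target is $J=\mathbb E[f(Z^T,Y)]$. Let $n^*(T,\varepsilon)$ be the least number of independent records from which some estimator has mean squared error at most $\varepsilon^2$ under every $P$. Throughout, $0<\varepsilon\le1/2$. The policy $\pi_\beta$ is known, except in Section 7.2.

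All our estimators average a statistic $\xi$ of one record and auxiliary randomness. By the bias–variance decomposition,
$$|\xi|\le M\ \text{ and }\ \sup_P|\mathbb E\xi-J|\le\varepsilon/2\quad\Longrightarrow\quad n^*(T,\varepsilon)\le\lceil2M^2/\varepsilon^2\rceil. \tag{1}$$

### 3.4 Assumptions

The following conditions refer to every step and every history, with constants $p,q\in(0,1)$.

**Assumption 1 (NDE and NUC).** The law of $(U,Y)$ does not depend on the acquisition policy, and
$$\Pr(A^t=a\mid U,Y,A^1,\dots,A^{t-1})=\pi_\beta^t(a\mid H^{t-1}).$$

**Assumption 2.1 (Positivity for requests).** $\pi^t(a)\ge p$ for every request $a$ that the system can make at step $t$.

**Assumption 2.2 (Positivity for the panel).** $\pi^t(a^*)\ge p$.

Both positivity assumptions concern a single step. The probability of a complete case may be as small as $p^T$.

**Assumption 3 (Missed steps).** With probability at least $q$, the action $A^t$ acquires no feature of the panel.

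Assumption 3 is used only for lower bounds.

## 4 Extrapolation View

*Assumptions in this section: Assumptions 1 and 2.2.*

### 4.1 Problem Reformulation

We first remove the adaptivity of $\pi_\beta$ by discarding data. Fix $s\in[0,p]$. If $A^t\ge a^*$, *retain* step $t$ with probability $s/\pi^t(a^*)$. Otherwise discard it. Let $B^t$ indicate retention.

Given $(U,Y)$ and all earlier actions and coins, $B^t$ has mean $s$. Hence $B^1,\dots,B^T$ are independent Bernoulli$(s)$ variables, independent of $(U,Y)$.

Let $\Phi(U,Y,B)\in[0,1]$ use only $B$, $Y$ and the retained panel values. Its mean $V(s)$ under Bernoulli$(s)$ coins is a polynomial in $s$. If $\Phi$ equals the cost when every step is retained, then $J=V(1)$. The records provide $V(s)$ for $s\le p$, so it remains to extrapolate.

The polynomial $V$ can have degree $T$, and extrapolation is unstable in general. The following structure makes it stable.

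**Definition 1 (Landmark rule).** The *window* of a time $t$ is the set of times in $\{1,\dots,T\}$ within distance $R$ of $t$. A landmark rule of size $K$ and radius $R$ selects $t_1,\dots,t_K$ in turn. Each $t_j$ is either the first or the last time $t$ that passes a given test, and $t_j=\bot$ if no time passes. The test may depend on $t$, on $t_1,\dots,t_{j-1}$, and on the panel values in the window of $t$.

Suppose the cost equals $\phi(t_1,\dots,t_K,Y)$ for a function $\phi$ with values in $[0,1]$. Define $\Phi$ by running the same rule, except that a time may pass only if its whole window is retained.

**Lemma 1 (Horizon-free analyticity).** There is $r_0=r_0(p,R)>0$ such that $|V(s)|\le2^K$ on
$$\Omega=\{s\in\mathbb C:\operatorname{dist}(s,[p/2,1])<r_0\}.$$

The proof is in Appendix A.

### 4.2 Estimation

**Theorem 1 (Horizon-free evaluation).** Suppose the cost is a function of $Y$ and of the output of a landmark rule of size $K$ and radius $R$. Then, for all $T$,
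$$n^*(T,\varepsilon)\le(2^K/\varepsilon)^{C(p,R)}.$$

*Proof.* Let $\gamma_0,\dots,\gamma_N$ be the Lagrange weights for evaluation at a point of $[0,1]$ from the nodes $x_i=i\rho/N$, where $0<\rho\le1$. Then
$$M:=\sum_{i=0}^N|\gamma_i|\le\sum_{i=0}^N\frac{(N/\rho)^N}{i!\,(N-i)!}\le(2e/\rho)^N. \tag{2}$$

Let $\zeta$ map the unit disc conformally onto $\Omega$, with $\zeta(0)=p/2$ and $\zeta'(0)>0$. By symmetry, $\zeta$ is real and increasing on $(-1,1)$. Put $x_*=\zeta^{-1}(1)\in(0,1)$. Choose $\rho>0$ with $\zeta(\rho)\le p$ and $x_*<1-2\rho$, and take the weights for evaluation at $x_*$.

Hermite's remainder formula and Lemma 1 give
$$\Big|V(1)-\sum_i\gamma_iV(\zeta(x_i))\Big|
=\Big|\frac1{2\pi}\oint_{|x|=1-\rho}\frac{V(\zeta(x))}{x-x_*}\prod_i\frac{x_*-x_i}{x-x_i}\,dx\Big|
\le\frac{2^K}{\rho}\Big(\frac{x_*}{1-2\rho}\Big)^{N+1}.$$
This is at most $\varepsilon/2$ for some $N=O_{p,R}(K+\log(1/\varepsilon))$.

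For each record, draw $i$ with probability $|\gamma_i|/M$, retain steps at level $\zeta(x_i)\in[p/2,p]$, and output $\xi=M\operatorname{sign}(\gamma_i)\Phi$. The claim follows from (1) and (2). ∎

## 5 Algebraic View

*Assumptions in this section: Assumptions 1, 2.2 and 3.*

### 5.1 Problem Reformulation

A system is *finite-state* if it has finitely many states, a fixed initial state $z^0$, and requests, updates and a cost function that do not depend on $t$ or $T$. The features may be continuous.

We delete unreachable states and merge states that give the same cost under every continuation and label. This does not change $J$.

Each feature vector $u$ defines a map $z\mapsto\tau(z,u)$, which we call a *letter*. There are finitely many letters, and we compose them from left to right. After the reduction, any two distinct products $x,x'$ of letters are separated by the cost. That is, there are words $v,v'$ and a label $y_0$ with
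$$f(z^0vxv',y_0)\ne f(z^0vx'v',y_0). \tag{3}$$

Let $S_j$ be the set of products of exactly $j$ letters. Since $S_iS_j=S_{i+j}$ and only finitely many such sets exist, $S_\ell=S_{2\ell}$ for some $\ell\ge1$. The set $S=S_\ell$ is closed under multiplication and is known as the *stable semigroup*. An element $e$ is *idempotent* if $e^2=e$. Fix $\omega\ge1$ such that $x^\omega$ is idempotent for all $x\in S$.

**Definition 2 (Type of a system).**

- **Type I:** $(gh)^\omega h(gh)^\omega=(gh)^\omega$ for every idempotent $e\in S$ and all $g,h\in eSe$.
- **Type II:** the system is not of type I, but $x^{\omega+1}=x^\omega$ for all $x\in S$.
- **Type III:** $x^{\omega+1}\ne x^\omega$ for some $x\in S$.

Taking $e=g=x^\omega$ and $h=x^{\omega+1}$ shows that type I excludes type III. Every system thus has exactly one type, which can be computed by enumerating $S$.

### 5.2 Classification

**Theorem 2 (Trichotomy for AFAPE).** Fix a finite-state system and $p,q$. There are constants $c,C,\varepsilon_0>0$ and an infinite arithmetic progression $\mathcal T$ such that, for every retrospective policy satisfying the assumptions,

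$$
\begin{aligned}
&\text{Type I:}&& n^*(T,\varepsilon)\le\varepsilon^{-C};\\
&\text{Type II:}&& \exp\!\big(c\,(T/\log T)^{1/3}\big)\le n^*(T,\varepsilon)\le\exp\!\big(C\sqrt T\,(\log T)^C\log(1/\varepsilon)\big);\\
&\text{Type III:}&& \exp(cT)\le n^*(T,\varepsilon)\le\lceil p^{-T}\varepsilon^{-2}\rceil.
\end{aligned}
$$

The upper bounds hold for all $T\ge3$. The lower bounds hold for $T\in\mathcal T$ and $\varepsilon\le\varepsilon_0$.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The restriction to a progression is necessary, since a system may have zero cost at all odd horizons.

**Corollary 1.** If a finite-state system can be evaluated to every fixed accuracy with polynomially many records in $T$, then it can be evaluated with a number of records that does not depend on $T$.

**Remark 1 (The monitoring example).**

- Protocol (a) is described by one landmark. By Theorems 1 and 2, it has type I.
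- Protocol (b) has states *clear* $<$ *watch* $<$ *flagged*. All letters preserve this order, so $x^{\omega+1}=x^\omega$. A normal result is the identity $e$, so $S$ contains every letter. For $g=\text{low}$ and $h=\text{high}$, the map $(gh)^\omega$ sends *clear* to *watch*, while $(gh)^\omega h(gh)^\omega$ sends it to *flagged*. The type is II.
- In protocol (c), $S$ consists of the identity and the two constant maps on two states. The type I identity holds.
- In protocol (d), the state is the waiting time $0$, $1$ or $2$. Three normal results act as the identity, and an abnormal result swaps $0$ and $1$. Three normal results followed by $6\ell-3$ abnormal ones therefore give an element of $S$ that swaps $0$ and $1$. The type is III.

**Remark 2 (Per-step costs).** The upper bounds also hold for the average of per-step costs in $[0,1]$, such as acquisition costs. One averages the estimators for the individual steps.

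## 6 Signed Semi-offline View

*Assumptions in this section: Assumptions 1 and 2.1.*

Theorem 1 does not identify the best power of $\varepsilon$. We now find it for a class of systems with unrestricted memory.

**Definition 3 (Rank).** Assign to each step and state a default result $u_\circ^t(z)$, and write $\tau_\circ^t(z)=\tau^t(z,u_\circ^t(z))$. A step is a *surprise* if $Z^t\ne\tau_\circ^t(Z^{t-1})$. A system has rank at most $k$ if, for some choice of defaults, every run has at most $k$ surprises.

For example, a system may repeat a test until the value exceeds a threshold, store that value and its time, and then take $k-1$ further measurements for the classifier. Its rank is at most $k$, however many tests it performs.

### 6.1 The Signed Sampling Policy

Fix $w\in\mathbb C$ with $\operatorname{Re}w>1/(2p)$. Run the system on a record, starting with weight $W^0=1$. At step $t$, in state $z$ with request $a$, proceed as follows.

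1. If the request is not available in the record, or its result is not a surprise, move to $\tau^t_\circ(z)$ and keep the weight.
2. Otherwise put $\sigma=1/(w\,\pi^t(a))$, which satisfies $|1-\sigma|<1$.
   - With probability $|1-\sigma|$, *ignore* the surprise. Move to $\tau_\circ^t(z)$ and multiply the weight by $(1-\sigma)/|1-\sigma|$.
   - With the remaining probability, *accept* it. Move to $\tau^t(z,U^t)$ and multiply the weight by $\sigma/(1-|1-\sigma|)$.

Denote the simulated states by $Z'^t$, and output $\Gamma(w)=W^Tf(Z'^T,Y)$. Only an accepted surprise changes the modulus of the weight.

To describe the mean of $\Gamma(w)$, set $V^T(z)=f(z,Y)$ and
$$V^{t-1}(z)=(1-s)\,V^t(\tau_\circ^t(z))+s\,V^t(\tau^t(z,U^t)). \tag{4}$$
In this section, $V(s)=\mathbb E[V^0(Z^0)]$. It is again a polynomial with $V(1)=J$. For $\operatorname{Re}w>1/2$, let
$$\kappa(w)=\frac1{|w|-|w-1|},\qquad\text{so that}\qquad 1\le\kappa(w)\le\frac{2|w|}{2\operatorname{Re}w-1}. \tag{5}$$

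**Lemma 2.** Let the rank be at most $k$. If $\operatorname{Re}w>1/(2p)$, then
$$\mathbb E\,\Gamma(w)=V(1/w)\qquad\text{and}\qquad|\Gamma(w)|\le\kappa(pw)^k.$$
Moreover, $|V(1/w)|\le\kappa(w)^k$ whenever $\operatorname{Re}w>1/2$.

*Proof.* Put $s=1/w$ and $\pi=\pi^t(a)$. Condition on $(U,Y)$ and on the past of both the record and the simulation.

If $U^t$ would not cause a surprise, both successors in (4) coincide. If it would, the expected weight factor carried to $\tau^t(z,U^t)$ is $\pi\sigma=s$. The factor carried to the default is $(1-\pi)+\pi(1-\sigma)=1-s$. Hence $W^tV^t(Z'^t)$ is a martingale, which gives the mean.

An accepted surprise multiplies the modulus of the weight by $\kappa(\pi w)$. By the triangle inequality, $|\pi w|-|\pi w-1|$ is nondecreasing in $\pi$, so $\kappa(\pi w)\le\kappa(pw)$. The simulated path is a run of the system on a sequence of true and default results. It therefore accepts at most $k$ surprises.

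The last claim follows by applying the same argument to fully observed data, where $\pi=1$. ∎

### 6.2 Estimation

**Theorem 3 (Rates for systems of bounded rank).** Let the rank be at most $k$. The following holds for every $T$.

(a) If $p>1/2$, then $\Gamma(1)$ is real, unbiased for $J$, and bounded by $(2p-1)^{-k}$. Thus
$$n^*(T,\varepsilon)\le\lceil(2p-1)^{-2k}\varepsilon^{-2}\rceil.$$

(b) If $p\le1/2$, then for every $\eta\in(0,1/2]$,
$$n^*(T,\varepsilon)\le\frac1{\eta^2}\Big(\frac{3(2/\eta)^k}{\varepsilon}\Big)^{2\theta},\qquad\theta=\frac{1+\eta}{1-\eta}\cdot\frac{1-p}{p}.$$

Both estimators use one simulated run per record.

Part (a) is Lemma 2 at $w=1$. Part (b) draws $w$ at random from a vertical line and is proved in Appendix D. Choosing $\eta=1/(2+\log(1/\varepsilon))$ gives $\varepsilon^{-2(1-p)/p}$, up to a factor polylogarithmic in $1/\varepsilon$ for fixed $k$ and $p$.

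**Remark 3 (Optimality).** Let one binary feature be recorded independently with probability $p$ at each step. The *screening system* tests until the first abnormal result and has target $J=\Pr(\text{all results are normal})$. Its rank is one.

Theorem 1 of [10] states that, for $\varepsilon<1/e$, this problem has
$$\sup_Tn^*(T,\varepsilon)\ge\begin{cases}c\,\varepsilon^{-2},&p\ge1/2,\\ c\,\big(e\varepsilon\log(1/\varepsilon)\big)^{-2(1-p)/p},&p<1/2.\end{cases}$$
The exponents in Theorem 3 are therefore optimal.

Exponential dependence on $k$ is also necessary. The parity of $k$ results has rank at most $k$. The uniform laws on even and odd strings give records at total variation distance $p^k$. By inequality (6) in Appendix C, $n^*\ge p^{-k}/2$ for $\varepsilon\le1/4$.

**Remark 4 (Rare surprises).** Any system can be given rank at most $k$ by making it follow its defaults after the $k$-th surprise. This changes $J$ by at most the probability of more than $k$ surprises at deployment. Theorem 3 thus applies to every system, with this additional bias.

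## 7 Semiparametric Theory and Estimated Propensity Scores

### 7.1 Comparison with the Efficiency Bound

For the screening system, the IPW estimators of [1, 3] average $p^{-T}\mathbb I(\text{all results are recorded and normal})$. Their variance per record is $Jp^{-T}-J^2$. For $p<1/2$, even a fully efficient estimator has exponential asymptotic variance.

**Proposition 1.** In the setting of Remark 3, let $p<1/2$, and let the results be independent, each normal with probability $\mu=1/(2(1-p))$. At this law, the efficiency bound for $J$ in the unrestricted model is
$$\big(4p(1-p)\big)^{-T}-\mu^{2T}.$$

*Proof.* Let $N^t$ indicate a normal result, and put $\xi^t=\mu+A^t(N^t-\mu)/p$. The product $\prod_t\xi^t$ is unbiased for $J$ under every law, so $\prod_t\xi^t-J$ is an influence function.

At the stated law, it equals the conditional mean, given the record, of $\prod_t\{\mu+(N^t-\mu)/p\}-J$. It is therefore an observed-data score, and hence the efficient influence function. Its variance is $\{\mu^2+\mu(1-\mu)/p\}^T-\mu^{2T}$, which is the stated value. ∎

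The estimator of Theorem 3(b) avoids this bound by accepting a bias that is uniformly small.

### 7.2 Estimated Propensity Scores

Errors in the propensity score also do not accumulate over the horizon.

**Proposition 2.** Replace $\pi^t$ by an estimate $\hat\pi^t\in[p,1]$ fitted on independent data, with $|\hat\pi^t/\pi^t-1|\le\delta$ uniformly. Consider the statistic of Theorem 1, or the statistic of Theorem 3 tuned for rank $k+1$. Its bound $M$ remains valid, and its mean changes by at most $C\delta M$. Here $C=C(p,K,R)$ in the first case and $C=2k$ in the second.

The proof is in Appendix E. If $\delta=O(n^{-1/2})$, the added bias has the same order as the bound $M/\sqrt n$ on the standard deviation.

## 8 Discussion and Future Work

*1) Can the protocol be evaluated over a long horizon?* For a finite-state system, this can be decided before any data are collected. The lower bounds are worst cases over $P$, so assumptions on the patient dynamics may still help for types II and III.

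*Conclusion:* Without such assumptions, evaluation with polynomially many records is possible exactly for type I.

*2) What must be known about the retrospective policy?* We require positivity uniformly over histories, which is stronger than the identification condition in [1]. We also require a known or uniformly well estimated propensity score. Our estimators are not doubly robust.

*Conclusion:* Under these conditions, the type does not depend on the retrospective policy. For bounded rank, the parametric rate is lost exactly when $p<1/2$, up to logarithmic factors at $p=1/2$.

*3) Which rates remain open?* We do not determine the exponent of $T$ within type II, where a gap between $1/3$ and $1/2$ remains. Nor do we determine the best power of $\varepsilon$ for general type I systems.

## 9 Conclusion

Under NDE and NUC, the difficulty of AFAPE depends on how a system uses its results. Finite-state systems fall into three classes, with no polynomial regime between bounded and stretched-exponential sample sizes. Systems of bounded rank can be evaluated at any horizon, with the optimal accuracy exponent, by one signed run per record.

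## Appendix A. Proof of Lemma 1

Fix $(U,Y)$, and put $D=2R+1$ and $\gamma=(p/4)^D$. We compute $\Phi$ by reading the coins $B^t$ adaptively.

To find landmark $j$, go through the times that pass its test under the true feature values and the landmarks already found. Do so in increasing or decreasing order, as the rule requires. Skip a time if its window contains a coin already known to be zero. Otherwise perform a *trial*, which reads all unread coins in the window. The trial succeeds if they are all one, and this fixes the landmark.

Each trial reads at most $D$ coins. Under Bernoulli$(s')$ coins with $s'\ge p/4$, it succeeds with conditional probability at least $\gamma$. The procedure ends by the $K$-th success at the latest. The number $N$ of trials is therefore stochastically dominated by a sum of $K$ independent geometric variables with parameter $\gamma$. It follows that $\mathbb E_{s'}N\le K/\gamma$ and
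$$\mathbb E_{s'}(1+\gamma/2)^N\le\Big(\frac{\gamma(1+\gamma/2)}{1-(1-\gamma)(1+\gamma/2)}\Big)^K=\Big(\frac{2+\gamma}{1+\gamma}\Big)^K\le2^K.$$

For complex $s$, put $\varrho=|s|+|1-s|\ge1$ and $s'=|s|/\varrho$. Choose $r_0$ so small that $\varrho^D\le1+\gamma/2$ and $s'\ge p/4$ on $\Omega$.

The conditional mean of $\Phi$ is the polynomial $\sum\Phi\,s^{n_1}(1-s)^{n_0}$. The sum runs over the possible executions of the procedure, and $n_1,n_0$ count the ones and zeros read. Its modulus is at most
$$\sum\varrho^{\,n_0+n_1}(s')^{n_1}(1-s')^{n_0}\le\mathbb E_{s'}\varrho^{DN}\le2^K.$$
Averaging over $(U,Y)$ completes the proof. ∎

## Appendix B. Proof of the Upper Bounds in Theorem 2

Group the first $m\ell$ letters into $m=\lfloor T/\ell\rfloor$ *slots* of $\ell$ letters each. We treat a slot as one symbol of a larger finite alphabet. The cost is determined by the product of the slots in $S$, the fewer than $\ell$ remaining letters, and $Y$. For $x\in S$, let $L_x$ be the language of nonempty slot sequences with product $x$.

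### B.1 Type I

The logic $\mathrm{FO}^2(<,+1)$ consists of first-order formulas about positions in a word that use only two variable names. Its atoms test the symbol at a position, equality, order and successor. We use the following result ([16, 17]; in this form [18, Proposition 5]).

> Let a morphism map the nonempty words over a finite alphabet onto a finite semigroup $S$. Suppose $(exeye)^\omega y(exeye)^\omega=(exeye)^\omega$ for all $x,y\in S$ and all idempotents $e\in S$. Then every language recognized by the morphism is definable in $\mathrm{FO}^2(<,+1)$.

With $g=exe$ and $h=eye$, this identity is the type I condition. Each $L_x$ is thus defined by a sentence of the logic.

**Claim.** For any finite set of formulas with at most one free variable, there are $K$ and $R$ with the following property. At every word length, some landmark rule of size $K$ and radius $R$ makes the truth of each formula at position $i$ a function of $i$, the window of $i$, and the landmarks.

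*Proof.* We use induction on quantifier depth. Atoms need no landmarks. Boolean combinations are handled by concatenating rules.

Consider $\exists i'\,\chi(i,i')$. The formula $\chi$ is a Boolean combination of atoms comparing $i$ with $i'$, and of one-variable formulas of smaller depth evaluated at $i$ or $i'$. Call the vector of truth values of these formulas at a position its *colour*. By induction, the colour is determined by the position, its window and the existing landmarks.

Add the first and the last position of each colour as new landmarks. They determine which colours occur before $i-1$ and which occur after $i+1$. The colours at $i-1$, $i$ and $i+1$ are determined once the radius is increased by one. This information decides $\exists i'\,\chi(i,i')$. ∎

Apply the claim to the sentences defining the languages $L_x$. For each sentence, add a landmark at the first position where it is true. This landmark differs from $\bot$ exactly when the sentence holds.

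Identifying each slot with its last time step turns the rule into one on time steps, with bounded radius. Finally, for each possible word of remaining letters, add a landmark whose test passes only at $t=T$, and only if that word occurs.

The cost is now a function of $Y$ and the landmarks, whose number and radius do not depend on $T$. Theorem 1 gives the bound. ∎

### B.2 Type II

We use three published results.

- A language recognized by a finite monoid satisfying $x^{\omega+1}=x^\omega$ is star-free [22].
- Membership of a word of length $m$ in a fixed star-free language can be decided, with error probability at most $1/3$, using $\sqrt m\operatorname{polylog}(m)$ quantum queries [15].
- The probability of any output of a quantum algorithm with $Q$ queries is a polynomial of degree at most $2Q$ in the input bits [23].

The quantum algorithm serves only to construct a polynomial. The estimator is classical.

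Run the algorithms for all $L_x$, with repetition and majority votes. This computes the product of the slots with error probability at most $\varepsilon/2$, using $Q=\sqrt T\operatorname{polylog}(T)\log(1/\varepsilon)$ queries. Let $\tilde F(U,Y)\in[0,1]$ be the expected cost obtained from this output, the remaining letters and $Y$. Then $\tilde F$ is within $\varepsilon/2$ of the true cost. It is a finite sum of terms, each depending on $Y$ and on at most $N=(2Q+1)\ell$ steps.

Let $\Phi$ be $\tilde F$ evaluated after each discarded step has been replaced by a fixed letter. Its mean $V(s)$ has degree at most $N$, and $|V(1)-J|\le\varepsilon/2$. Interpolation from the nodes $ip/N$ recovers $V(1)$ exactly. Sampling a node as in Theorem 1 and applying (1) and (2) with $\rho=p$ gives the bound. ∎

### B.3 Type III

Retain steps at level $p$. Output $p^{-T}$ times the cost if all steps are retained, and zero otherwise. This statistic is unbiased and has second moment at most $p^{-T}$. ∎

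## Appendix C. Proof of the Lower Bounds in Theorem 2

### C.1 Reduction to Independent Erasures

We hold $X^0$, $Y$ and all features outside the panel constant. In the *erasure experiment*, each step is independently erased with probability $q$ and is otherwise fully shown.

A record under $\pi_\beta$ can be simulated from this experiment. Let $\nu^t$ be $\pi_\beta^t(\cdot\mid H^{t-1})$ conditioned on acquiring no panel feature. At an erased step, draw $A^t$ from $\nu^t$. At any other step, draw it from $(\pi_\beta^t-q\nu^t)/(1-q)$, which is a distribution by Assumption 3. In both cases $X^t$ is known. It thus suffices to prove lower bounds in the erasure experiment.

We use Le Cam's two-point argument. Suppose two laws have targets at distance at least $4\varepsilon$, and their single-record distributions have total variation distance $\mathrm{TV}$. By Markov's inequality, an estimator with mean squared error at most $\varepsilon^2$ yields a test with both error probabilities at most $1/4$. Therefore
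$$n^*(T,\varepsilon)\ge\frac1{2\,\mathrm{TV}}. \tag{6}$$

For each $x\in S$, fix a slot of $\ell$ feature vectors with product $x$. A slot is entirely erased with probability $q_0=q^\ell$.

### C.2 Type III

If $x^{\omega+1}\ne x^\omega$, then $G=\{x^{\omega+j}:j\ge0\}$ is a group with at least two elements. Pick distinct $g_0,g_1\in G$, and choose $v,v',y_0$ that separate them as in (3).

Under law $i\in\{0,1\}$, the label is $y_0$. The features consist of $v$, then $m$ slots, then $v'$. The slots are uniform on $G^m$ conditional on having product $g_i$.

The two targets differ by a constant. Under both laws, any $m-1$ slots are independent and uniform. Thus $\mathrm{TV}\le(1-q_0)^m$, and (6) gives the bound for $T=|v|+|v'|+\ell m$ with $m$ large. ∎

### C.3 Type II

**Step 1: Two kinds of blocks.** Choose an idempotent $e$ and $g,h\in eSe$ such that
$$x_0=(gh)^\omega\qquad\text{and}\qquad x_1=x_0hx_0$$
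are distinct. Note that $x_0^2=x_0$ and $x_0x_1=x_1x_0=x_1$. Since the type is II, we also have $x_0ghx_0=x_0$.

Let $m$ be large, and put $L=\lceil8q_0^{-1}\log m\rceil$. A *1-block* consists of the slots
$$x_0,\ \underbrace{e,\dots,e}_{L},\ h,\ x_0$$
and has product $x_1$. A *0-block* is obtained by replacing one of the $L$ middle slots, chosen uniformly and independently for each block, by $g$. Its product is $x_0$.

Choose $v,v',y_0$ that separate $x_0$ from $x_1$, and place $m$ blocks between $v$ and $v'$. If exactly $j$ of them are 1-blocks, the cost is
$$\phi(j)=f(z^0v\,x_0x_1^j\,v',y_0),\qquad\text{with}\quad\Delta:=|\phi(1)-\phi(0)|>0.$$
We may append further slots $x_0$ after the blocks without changing the cost. The construction therefore fits every large $T\equiv|v|+|v'|\pmod\ell$, with $m$ of order $T/\log T$.

**Step 2: An erased 0-block can imitate a 1-block.** Let $\mu_0$ and $\mu_1$ be the laws of the two blocks after erasure. Let $E$ be the event that at least $q_0L/2$ middle slots are entirely erased. The Chernoff bound gives
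$$\gamma:=1-\mu_1(E)\le\exp(-q_0L/8)\le1/m.$$

If the slot containing $g$ is entirely erased, a 0-block looks exactly like a 1-block with the same erasures. Hence $\mu_0(o)\ge(q_0/2)\mu_1(o)$ for every observation $o\in E$. Put $\nu=\mu_1(\cdot\mid E)$ and $c_0=q_0/4$. For suitable distributions $\nu_0,\nu_1$, we obtain
$$\mu_0=c_0\nu+(1-c_0)\nu_0,\qquad\mu_1=(1-\gamma)\nu+\gamma\nu_1.$$

The erased record can thus be simulated from a simpler experiment. In it, each 0-block is disclosed as such with probability $1-c_0$, each 1-block is disclosed as such with probability $\gamma$, and the other blocks are hidden.

Place the 1-blocks uniformly at random. The numbers $(N_0,N_1)$ of disclosed blocks are then sufficient. Given $j$, their characteristic function is $a^{m-j}b^j$, where
$$a=c_0+(1-c_0)\exp(\mathrm i\vartheta),\qquad b=1-\gamma+\gamma\exp(\mathrm i\vartheta'),\qquad\vartheta,\vartheta'\in[-\pi,\pi].$$
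From $|a|^2=1-2c_0(1-c_0)(1-\cos\vartheta)$ and $c_0\le1/4$, we get
$$1/2\le|a|\le\exp(-c_0\vartheta^2/8). \tag{7}$$

**Step 3: Matching moments.** We use the inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [24].

> If a real polynomial takes values in an interval of length $l$ at $0,1,\dots,D$, and its derivative has modulus at least $c'$ somewhere in $[0,D]$, then its degree is at least $\sqrt{c'D/(c'+l)}$.

Let $D=\lfloor m^{2/3}\rfloor$ and $r=\lceil\sqrt{\Delta D/6}\,\rceil$. A polynomial within $\Delta/3$ of $\phi$ on $\{0,\dots,D\}$ satisfies the hypothesis with $c'=\Delta/3$ and $l=1+2\Delta/3$. Its degree is therefore at least $r$.

By linear programming duality, there are distributions $\lambda_0,\lambda_1$ on $\{0,\dots,D\}$ whose moments of order less than $r$ agree, and under which the means of $\phi$ differ by at least $2\Delta/3$. Our two laws draw $j$ from $\lambda_0$ and $\lambda_1$, respectively.

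**Step 4: Bounding the distance.** The two characteristic functions differ by
$$\chi=\sum_{j=0}^D\big(\lambda_0(j)-\lambda_1(j)\big)a^{m-j}b^j.$$
Put $\vartheta_0=r/(24D)$, which has order $m^{-1/3}$. Take $m$ so large that $D\le m/2$ and $2\gamma\le\vartheta_0$.

If $|\vartheta|\ge\vartheta_0$, then (7) gives $|\chi|\le2\exp(-c_0m\vartheta_0^2/16)$.

If $|\vartheta|<\vartheta_0$, put $z=b/a$. Then $|z-1|\le2(|\vartheta|+2\gamma)\le4\vartheta_0$. For $j\le D$, Taylor's formula gives
$$\Big|z^j-\sum_{i<r}\binom ji(z-1)^i\Big|\le\binom Dr|z-1|^r\max(1,|z|)^D.$$
The finite sum is a polynomial in $j$ of degree less than $r$, so it cancels in $\chi$. Moreover, $|a|^m\max(1,|z|)^D\le1$ and $\binom Dr\le(3D/r)^r$. Thus
$$|\chi|\le2\,(12D\vartheta_0/r)^r=2\cdot2^{-r}.$$

In both cases, $|\chi|\le2\exp(-c_1m^{1/3})$ for a constant $c_1>0$. By Fourier inversion, the same bound holds for the difference of each of the at most $(m+1)^2$ point probabilities of $(N_0,N_1)$. Hence
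$$\mathrm{TV}\le(m+1)^2\exp(-c_1m^{1/3}).$$
Inequality (6), with $\varepsilon\le\Delta/6$, completes the proof. ∎

## Appendix D. Proof of Theorem 3(b)

We use a continuation formula of Carleman type. Put
$$a=\frac{1+\eta}2,\qquad b=\frac ap,\qquad\Lambda=\frac{3(2/\eta)^k}{\varepsilon},\qquad\Psi(w)=\frac{\Lambda^{(w-1)/(1-a)}}{w^{k+1}(w-1)}.$$
Then $1/2<a<1$, $b-1\ge\eta$, and $(b-1)/(1-a)=\theta-1$. Define
$$I(x)=\frac1{2\pi}\int_{\mathbb R}V\Big(\frac1{x+\mathrm iy}\Big)\Psi(x+\mathrm iy)\,dy.$$
The function $V(1/w)$ is holomorphic and bounded on the strip $a\le\operatorname{Re}w\le b$, and $\Psi(w)=O(|w|^{-2})$ there as $|w|\to\infty$. The only pole is at $w=1$, so the residue theorem gives
$$J=I(b)-I(a).$$

**Bias.** On $\operatorname{Re}w=a$, Lemma 2 and (5) give $|V(1/w)|\le(2|w|/\eta)^k$. By the Cauchy–Schwarz inequality,
$$\int_{\mathbb R}\frac{dy}{|w|\,|w-1|}\le\frac{\pi}{\sqrt{a(1-a)}}.$$
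Consequently,
$$|I(a)|\le\frac{(2/\eta)^k}{\Lambda\sqrt{1-\eta^2}}\le\frac\varepsilon2.$$

**The statistic.** For each record, draw $w=b+\mathrm iy$, where $y$ has the Cauchy density $(b-1)/(\pi|w-1|^2)$. Output
$$\xi=\operatorname{Re}\Big[\Gamma(w)\,\Psi(w)\,\frac{|w-1|^2}{2(b-1)}\Big].$$
On this line, $\kappa(pw)\le2p|w|/\eta\le|w|/\eta$ and $|w-1|\le|w|$. Lemma 2 then gives
$$|\xi|\le\kappa(pw)^k\,|\Psi(w)|\,\frac{|w-1|^2}{2(b-1)}\le M:=\frac{\Lambda^{\theta-1}}{2\eta^{k+1}}, \tag{8}$$
and $\mathbb E\xi=\operatorname{Re}I(b)$. Since $M/\varepsilon\le\Lambda^\theta/(6\eta)$, implication (1) yields $n^*\le\Lambda^{2\theta}/\eta^2$. ∎

## Appendix E. Proof of Proposition 2

We condition on the fitted propensity score and on $(U,Y)$. The bounds on the statistics use only $\hat\pi^t\ge p$, so they remain valid.

**The statistic of Theorem 1.** At level $s$, the conditional retention probability is now $s\pi^t/\hat\pi^t$, which lies within $\delta$ of $s$. We can therefore generate the actual coins and ideal Bernoulli$(s)$ coins from the same independent uniform variables. The two coins at a step can differ only if its uniform variable lies within $\delta$ of $s$.

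Run the procedure of Appendix A on the ideal coins. It reads at most $DK/\gamma$ coins in expectation, with $D$ and $\gamma$ as defined there. The decision to read a coin does not depend on that coin's uniform variable. The probability that some coin it reads differs from the actual one is thus at most $2\delta DK/\gamma$.

If no such coin differs, the two values of $\Phi$ agree. Summing over the interpolation nodes bounds the change in the mean by $2\delta DKM/\gamma$.

**The statistic of Theorem 3.** Write $\kappa=\kappa(pw)$ and $s=1/w$. Suppose the simulation has accepted $j$ surprises before step $t$. Then $|W^{t-1}|\le\kappa^j$. At most $k-j$ surprises can follow, so the argument of Lemma 2 bounds $|V^t|$ by $\kappa(w)^{k-j}\le\kappa^{k-j}$ at both possible successors.

If $U^t$ would not cause a surprise, $W^tV^t(Z'^t)$ has zero conditional drift. Otherwise, the expected weight factors are $s\pi/\hat\pi$ and $1-s\pi/\hat\pi$. The drift then has modulus at most
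$$2\kappa^k\,|s|\,|\pi/\hat\pi-1|\le2\delta\kappa^k\,|s|\,\pi/\hat\pi.$$
The conditional probability of accepting this surprise is
$$\frac{|s|\,\pi/\hat\pi}{\kappa(\hat\pi w)}\ge\frac{|s|\,\pi/\hat\pi}{\kappa}.$$
So the drift is at most $2\delta\kappa^{k+1}$ times the acceptance probability. Since at most $k$ surprises are accepted in total,
$$|\mathbb E\,\Gamma(w)-V(1/w)|\le2k\delta\,\kappa(pw)^{k+1}.$$

For part (a), the right side is $2k\delta M$ with $M=(2p-1)^{-k-1}$. For part (b), the same bound on the change in the mean follows from (8) with $k+1$ in place of $k$. ∎
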